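\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Closed-Loop Nash Equilibria on the Two-sided Directed Chain:\\ Symmetry Breaking and Uniformly Bounded Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Fouque \& Ichiba found that the Nash equilibrium of a linear-quadratic game on a one-sided random directed chain has bounded variance, and they computed an open-loop equilibrium for the two-sided chain. We ask how far bounded variance extends to the two-sided game. As in their model, the random links are averaged in the costs. The long-time variance of their stationary open-loop solution diverges logarithmically as the left and right weights become equal. For the long-run average cost we construct, for every choice of the weights, a stationary closed-loop Nash equilibrium whose normalized variance is bounded by an absolute constant. Its gains have a Catalan tail on one side and decay exponentially on the other. When the weights are equal or close enough, there are two such equilibria, pointing in opposite directions. Thus a symmetric chain can behave at large distances like a one-sided chain. At equal weights, no stationary, shift-invariant linear equilibrium that is reflection symmetric has bounded variance.
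\end{abstract}

\section{Introduction}

In a stochastic differential game on a sparse network, each player is penalized for her distance to a few neighbors, yet her equilibrium action depends on the whole population. A basic question is whether these local incentives keep the states from spreading out over long times. The answer may depend on the network, and also on whether the players use open-loop or closed-loop strategies.

Open-loop equilibria on chains are explicit. On the one-sided chain, Feng, Fouque \& Ichiba \cite{FFI1,FFI2} obtained gains given by Catalan numbers and a finite asymptotic variance. They observed in \cite{FFI1} that the open-loop and closed-loop equilibria coincide there. In \cite{FFI2} they also solved the open-loop game on a two-sided chain with random links, without determining its asymptotic variance.

Closed-loop equilibria are harder to find once influence runs in both directions, because a deviation comes back to its author through the reactions of her neighbors. Lacker \& Soret \cite{LS} solved a game with terminal interaction on finite transitive graphs, and their equilibrium has all the symmetries of the graph; see also Hu, Long \& Zhou \cite{HLZ}. The work closest to ours is that of Cirant \& Redaelli \cite{CR1} on shift-invariant games with infinitely many players. They treat two-sided interactions on short horizons. Their long-time and ergodic results require directed interactions. More recent results that are uniform in the horizon concern open-loop and distributed strategies \cite{CR2}, or mean-field-like scaling \cite{Red}. We know of no earlier stationary closed-loop equilibrium for the infinite two-sided chain.

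Our objective is to construct one, and to show that it recovers the bounded variance of the one-sided chain. Let $\delta\in(-1,1)$ be the normalized difference between the right and left weights. The open-loop variance grows like $\log(1/|\delta|)$ as $\delta\to0$ (Proposition \ref{p:open}). Our main result, Theorem \ref{t:main}, gives an equilibrium for the long-run average cost whose variance is bounded uniformly in $\delta$, and in which the long-range influence comes from the right. This equilibrium exists for all $\delta\ge0$ and also for small negative $\delta$, where the players care more about their left neighbor. Its mirror image is then a second equilibrium. Theorem \ref{t:sym} shows that at $\delta=0$ the loss of symmetry is necessary for bounded variance, within the class of stationary, shift-invariant linear equilibria.

Multiple feedback equilibria are a classical feature of infinite-horizon linear-quadratic games \cite{Eng}, and symmetry breaking occurs in mean field games with a discrete choice of destination \cite{RG}. In the present game the costs are convex quadratic, and the symmetry that breaks is a symmetry of the network. Our Fourier reduction is standard for shift-invariant systems \cite{BPD,CR1}. The idea of working on the curve where a non-symmetric symbol is real comes from Toeplitz matrices \cite{SS} and from L\'evy processes \cite{Kw}; we borrow the name \emph{spine} from \cite{Kw}. The new steps are an invariant set for the equilibrium equation on this curve, and a lower bound on the spine that is uniform in $\delta$.

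The paper has the following plan. Section \ref{s:game} describes the game, derives the equilibrium equation and states the theorems. Section \ref{s:spine} solves the equation on the spine. Section \ref{s:catalan} recovers the gains and bounds the variance. Section \ref{s:concl} concludes, and three proofs are deferred to Appendix \ref{s:app}.

\section{Random Two-sided Directed Chain Game}\label{s:game}

\subsection{Setup and Assumptions}

We use the model of \cite[Section 3]{FFI2}. The state of player $i\in\mathbb Z$ satisfies
\[
\dd X^i_t=\alpha^i_t\,\dd t+\sigma\,\dd W^i_t,\qquad X_0^i=0,
\]
where the $W^i$ are independent Brownian motions with filtration $(\mathcal F_t)$. Her right and left links are present with probabilities $p_1,q_1\in(0,1]$ and carry weights $p$ and $1-p$, where $0<p<1$. The links are not observed and are averaged in the cost. Put
\[
B=pp_1+(1-p)q_1,\qquad w=\frac{pp_1}{B}=\frac{1+\delta}2,\qquad v=\frac{(1-p)q_1}{B}=\frac{1-\delta}2 .
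\]
For a constant $\varepsilon>0$, her running cost is
\[
f^i_t=\frac12(\alpha^i_t)^2+\frac{\varepsilon B}2\Big(w(X^{i+1}_t-X^i_t)^2+v(X^{i-1}_t-X^i_t)^2\Big).
\]
Rescaling time and states, we assume $\varepsilon B=\sigma=1$. In the original units, gains are multiplied by $\sqrt{\varepsilon B}$ and asymptotic variances by $\sigma^2/\sqrt{\varepsilon B}$.

A real sequence $K\in\ell^1(\mathbb Z)$ of \emph{gains} defines the feedback rule
\begin{equation}\label{e:fb}
\alpha^i_t=-\sum_{j\in\mathbb Z}K_jX^{i+j}_t,\qquad i\in\mathbb Z .
\end{equation}
A \emph{deviation} of player $i$ is any progressively measurable control with $\E\int_0^T|\alpha_t^i|^2\dd t<\infty$ for all $T$. During a deviation, the other players keep the rule \eqref{e:fb}. In either case the state equation has a unique solution with $\sup_{i,\,t\le T}\E|X_t^i|^2<\infty$. We call $K$ a \emph{stationary closed-loop Nash equilibrium} if the cost
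\[
J^i=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tf^i_t\,\dd t
\]
is finite under \eqref{e:fb} and no deviation lowers it. By shift invariance it suffices to consider player $0$.

For $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, write
\[
k(z)=\sum_jK_jz^j,\qquad x=\re k,\qquad \lambda=1-\cos\theta,\qquad \av{F}=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{\mathrm i\theta})\,\dd\theta .
\]
The symbol $k$ is the generating function of the gains. Under \eqref{e:fb},
\begin{equation}\label{e:var}
\Var(X^i_t)=\av{\int_0^te^{-2xr}\,\dd r}.
\end{equation}

\subsection{Open-Loop Nash Equilibrium}

The stationary open-loop solution of \cite{FFI2} has the symbol
\begin{equation}\label{e:open}
k(z)=\sqrt{w(1-z)+v(1-1/z)} .
\end{equation}
For $\delta=1$ this is $\sqrt{1-z}$. Its coefficients are the Catalan gains
\[
\phi^j=(-1)^j\binom{1/2}{j}\sim-\frac{j^{-3/2}}{2\sqrt\pi},
\]
and the asymptotic variance is $1/\sqrt2$. The bound on the variance is lost near $\delta=0$.

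\begin{prop}\label{p:open}
For the symbol \eqref{e:open} and $0<|\delta|<1$,
\[
\lim_{t\to\infty}\Var(X_t^i)=\frac1{\sqrt2\,\pi}\log\frac1{|\delta|}+O(1).
\]
For $\delta=0$, we have $\Var(X^i_t)\sim(\log t)/(\sqrt2\,\pi)$.
\end{prop}
\begin{proof} See Appendix \ref{a:open}. \end{proof}

\subsection{Closed-Loop Nash Equilibrium}

When $x\ge0$, define for $\re s>0$
\[
G(s)=\av{\frac1{s+k}},\qquad G_\pm(s)=\av{\frac{1-z^{\pm1}}{s+k}} .
\]
Then $\re G>0$. The closed-loop counterpart of \eqref{e:open} is
\begin{equation}\label{e:E}
k(z)^2=w\,\frac{G_+}{G}\big(k(z)\big)\,(1-z)+v\,\frac{G_-}{G}\big(k(z)\big)\,(1-1/z).
\end{equation}

\begin{prop}\label{p:ver}
Let $K\in\ell^1(\mathbb Z)$ be real.
\begin{enumerate}
\item[(a)] If $K$ is a stationary closed-loop Nash equilibrium, then $x>0$ a.e., $\av{(\lambda+|k|^2)/x}<\infty$, and \eqref{e:E} holds a.e.
\item[(b)] Suppose that $C^{-1}\sqrt{|\theta|}\le x\le|k|\le C\sqrt{|\theta|}$ for some $C$, and that \eqref{e:E} holds for $z\ne1$. Then the amount by which a deviation can lower $\E\int_0^Tf_t^0\,\dd t$ is bounded, uniformly in $T$ and in the deviation. In particular, $K$ is a stationary closed-loop Nash equilibrium.
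\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{a:ver}. \end{proof}

\begin{remark}
The following interpretation is not used in the proofs. If $-K$ generates a Markov chain, then $1-G_\pm/G$ is the Laplace transform of the time the chain takes to reach $0$ from $\pm1$. So a player gives less weight to a neighbor who is going to follow her anyway. If everybody looks slightly to the right, left neighbors become followers and lose weight, which strengthens the tendency to look to the right.
\end{remark}

\begin{theorem}\label{t:main}
There are absolute constants $\delta_0,c_*>0$ with the following property. For every $\delta\in[-\delta_0,1)$ there is a stationary closed-loop Nash equilibrium $K$, with $\sum_jK_j=0$, such that:
\begin{enumerate}
\item[(i)] $\Var(X^i_t)\le1/c_*$ for all $i\in\mathbb Z$ and $t\ge0$;
\item[(ii)] for some $\gamma\in[c_*^2,1]$,
\[
K_j=\sqrt\gamma\,\phi^j+O(j^{-2})\quad\text{as }j\to+\infty,\qquad |K_{-j}|\le e^{-\delta_0j}\quad\text{for }j\ge1;
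\]
\item[(iii)] no deviation lowers a player's expected cost on $[0,T]$ by more than a constant independent of $T$.
\end{enumerate}
The constants implicit in (ii) and (iii) may depend on $\delta$.
\end{theorem}

The reflection $i\mapsto-i$ changes $\delta$ into $-\delta$. Hence every $\delta\in(-1,1)$ admits an equilibrium satisfying (i). For $|\delta|\le\delta_0$ there are at least two, with their Catalan tails on opposite sides. Statement (iii) remains true if we add the terminal cost of \cite{FFI2}, since that cost is nonnegative and, by (i), has bounded expectation in equilibrium.

At $\delta=0$, symmetric equilibria cannot have property (i).

\begin{theorem}\label{t:sym}
Let $\delta=0$. If $K$ is a stationary closed-loop Nash equilibrium with $K_j=K_{-j}$ for all $j$, then $\Var(X^i_t)/\log t\to\infty$.
\end{theorem}
\begin{proof}
Here $k$ is real and $G_+=G_-=\av{\lambda/(s+k)}$. By Proposition \ref{p:ver}(a), $k^2=\lambda G_+(k)/G(k)$ a.e. Since $G_+\le2G$, we get $k\le|\theta|$, and therefore $G(0+)=\infty$. On the other hand $G_+\le\av{\lambda/k}<\infty$. As $k$ is continuous, it follows that $k/|\theta|\to0$ when $\theta\to0$. Now apply \eqref{e:var}.
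\end{proof}

\section{Stationary Solution on the Spine}\label{s:spine}

We take the effective weights $a=wG_+/G$ and $b=vG_-/G$ as unknowns, through their sum $h=a+b$ and their difference $d=a-b$. Let
\[
\mathcal Q=\{s:\re s>0,\ \im s<0\}.
\]
Let $\mathcal M$ be the set of Laplace transforms of finite nonnegative measures on $[0,\infty)$ that have nonnegative imaginary part on $\mathcal Q$.

We use three standard facts from \cite[Chapters 1, 3 and 7]{SSV}.
\begin{itemize}
\item The bounded completely monotone functions are the Laplace transforms of finite nonnegative measures.
\item A Bernstein function $F$ is a nonnegative function on $(0,\infty)$ with completely monotone derivative. It is nondecreasing and concave, so $F(s)/s$ is nonincreasing. If $F\not\equiv0$, then $|\arg F(s)|\le|\arg s|$ for $\re s>0$.
\item Let $F$ be holomorphic off $(-\infty,0]$, bounded and nonnegative on $(0,\infty)$, and such that $\im s\cdot\im F(s)\le0$. Then $F$ is a Stieltjes function: $F(s)=c+\int_{[0,\infty)}(s+r)^{-1}\mu(\dd r)$ with $c\ge0$ and $\mu\ge0$.
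\end{itemize}

\subsection{The Spine}

Fix $\beta\in(0,1)$ and $\delta\in[-\beta,\beta]$. Let $\mathcal C$ be the set of pairs $(h,d)$ such that
\begin{equation}\label{e:C}
1-h\in\mathcal M,\qquad 1+d\in\mathcal M,\qquad d(2)\ge\beta,\qquad h(s)-d(s)\ge\frac{(1-\beta)s}{s+2}\quad(s>0).
\end{equation}
This set is convex and contains $(1,\beta)$. On $(0,2]$ we have $\beta\le d<h\le1$. Hence $|1-h|\le1$ and $|1+d|\le2$ for $\re s>0$, and $\mathcal C$ is compact for locally uniform convergence in that half-plane.

Given $(h,d)\in\mathcal C$, put $a=(h+d)/2$ and $b=(h-d)/2$. Both $h$ and $b$ are Bernstein functions, and $d$ is nonincreasing. On $(0,2]$ define
\[
\rho=2\sqrt{ab}=\sqrt{h^2-d^2},\qquad \eta=\tfrac12\log(a/b).
\]
Then $\cosh\eta=h/\rho$, $\sinh\eta=d/\rho$ and $\tanh\eta=d/h\ge\beta$. The following functions are positive and nonincreasing on $(0,2]$:
\begin{equation}\label{e:mono}
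\frac hs,\qquad \frac bs,\qquad \frac as,\qquad \frac\rho s,\qquad \eta,\qquad h-\rho=\frac{d^2}{h+\rho}.
\end{equation}
So is $(h-\rho\cos\theta)/s$, for each $\theta\in[0,\pi]$. This is clear when $\cos\theta\le0$. Otherwise, write the numerator as $h(1-\cos\theta)+(h-\rho)\cos\theta$.

Since $\beta^2/2\le h-\rho\cos\theta\le2$, the equation
\begin{equation}\label{e:tau}
\tau^2=h(\tau)-\rho(\tau)\cos\theta
\end{equation}
has a unique solution $\tau(\theta)$ in $(0,2]$, and it lies in $[\beta/\sqrt2,\sqrt2]$. The function $\tau(\theta)$ is smooth, with positive derivative on $(0,\pi)$. Put $\tau_0=\tau(0)$ and $\tau_1=\tau(\pi)$. Let $\Theta$ be the inverse function, extended by $0$ below $\tau_0$ and by $\pi$ above $\tau_1$. The \emph{spine} is the curve
\[
\zeta(\tau)=e^{-\eta(\tau)+\mathrm i\Theta(\tau)},\qquad \tau_0\le\tau\le\tau_1 .
\]
It lies inside the unit disc, and along it
\begin{equation}\label{e:spine}
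a(\tau)(1-\zeta)+b(\tau)(1-1/\zeta)=\tau^2 .
\end{equation}

For a continuous function $\psi$ on $[\tau_0,\tau_1]$, define
\[
\mathcal G(s)=\frac1\pi\int\frac{\dd\Theta(\tau)}{s+\tau}=\frac1\pi\int_0^\infty\frac{\Theta(\tau)\,\dd\tau}{(s+\tau)^2},
\qquad
A[\psi](s)=\frac1{\pi\mathcal G(s)}\int_{\tau_0}^{\tau_1}\frac{\psi(\tau)\sin\Theta(\tau)}{(s+\tau)^2}\,\dd\tau .
\]
Both functions are holomorphic for $\re s>-\tau_0$.

\begin{lemma}\label{l:A}
If $\psi$ is nonnegative and nonincreasing, then $A[\psi]\in\mathcal M$ and
\[
\Big(\frac{\tau_0}{s+\tau_0}\Big)^2A[\psi](0)\le A[\psi](s)\le\frac2{s+2}\,A[\psi](0),\qquad s\ge0 .
\]
If moreover $\psi>0$, then $\im A[\psi](s)>0$ whenever $\re s\ge0$ and $\im s<0$.
\end{lemma}
\begin{proof} See Appendix \ref{a:A}. \end{proof}

The next inequality is what keeps the left weight $b$ positive.

\begin{lemma}\label{l:B}
We have $A[e^\eta](0)\le1$.
\end{lemma}
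\begin{proof}
Put $F=\Theta-e^\eta\sin\Theta$. Integration by parts gives
\[
\pi\mathcal G(0)\big(1-A[e^\eta](0)\big)=\int_{\tau_0}^{\tau_1}\frac{\dd F}{\tau}.
\]
Let $\xi=e^{\eta+\mathrm i\Theta}$ and $\vartheta=\arg(1-1/\xi)$. Then $\vartheta\ge0$, and $\vartheta$ vanishes at $\tau_0$ and $\tau_1$. Differentiating,
\begin{align*}
\dd F&=(1-e^\eta\cos\Theta)\,\dd\Theta-e^\eta\sin\Theta\,\dd\eta,\\
|1-\xi|^2\,\dd\vartheta&=-(1-e^\eta\cos\Theta)\,\dd\Theta-e^\eta\sin\Theta\,\dd\eta .
\end{align*}
Since $\eta$ is nonincreasing, $\dd F\ge-|1-\xi|^2\dd\vartheta$. By \eqref{e:tau}, $b|1-\xi|^2=\tau^2$. Hence, by \eqref{e:mono},
\[
\int\frac{\dd F}\tau\ge-\int\frac\tau b\,\dd\vartheta=\int\vartheta\,\dd\Big(\frac\tau b\Big)\ge0 .\qedhere
\]
\end{proof}

\subsection{A Fixed Point}

Put $P=A[\cosh\eta]$ and $N=A[\sinh\eta]$. Lemmas \ref{l:A} and \ref{l:B} give $0\le P\le P+N\le2/(s+2)$ for $s\ge0$. Define
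\begin{equation}\label{e:map}
\tilde\delta=\max\Big\{\delta,\ \frac{\beta-N(2)}{1-P(2)}\Big\},\qquad
\tilde h=1-P+\tilde\delta N,\qquad \tilde d=\tilde\delta(1-P)+N .
\end{equation}
The maximum raises the bias $\delta$ just enough to ensure $\tilde d(2)\ge\beta$. This excludes the symmetric solutions. We shall show that the modification is not active at a fixed point, for a suitable $\beta$.

\begin{lemma}\label{l:fix}
The map $(h,d)\mapsto(\tilde h,\tilde d)$ has a fixed point in $\mathcal C$.
\end{lemma}
\begin{proof}
Since $\tanh\eta\ge\beta$, we have $N(2)\ge\beta P(2)$, so $\delta\le\tilde\delta\le\beta$. Next,
\begin{equation}\label{e:hd}
1-\tilde h=A[\cosh\eta-\tilde\delta\sinh\eta],\qquad \tilde d-\tilde\delta=A[\sinh\eta-\tilde\delta\cosh\eta].
\end{equation}
Both expressions in brackets are nonnegative, because $\tanh\eta\ge\tilde\delta$. Each is the derivative of the other with respect to $\eta$, so both are nonincreasing in $\tau$. By Lemma \ref{l:A}, $1-\tilde h$ and $1+\tilde d$ belong to $\mathcal M$. Also $\tilde d(2)\ge\beta$, and
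\[
\tilde h-\tilde d=(1-\tilde\delta)(1-P-N)\ge(1-\beta)\frac s{s+2}.
\]
So the map sends $\mathcal C$ into itself.

Along a convergent sequence in $\mathcal C$, the functions $\eta$ converge uniformly on $[\beta/\sqrt2,2]$, and the functions $\Theta$ converge pointwise. The map is therefore continuous, by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point.
\end{proof}

\subsection{Discussion of the Fixed Point}

The next lemma is the source of the symmetry breaking. It says that the spine stays away from the point $z=1$, however small $\beta$ and $\delta$ are.

\begin{lemma}\label{l:gap}
There is an absolute constant $c_*>0$ such that $\tau_0\ge c_*$ at every fixed point, for all $\beta\in(0,1)$ and $|\delta|\le\beta$.
\end{lemma}
\begin{proof}
We may assume $\tau_0\le1/10$. The constants $C_1,c_2$ below are absolute.

\emph{Step 1: bounds on $\Theta$.} By \eqref{e:hd} and Lemma \ref{l:A}, $h(s)\ge s/(s+2)$. So $h(\tau)\ge\tau^2$ for $\tau\le2/5$, which means that $\Theta\le\pi/2$ there. On $[\tau_0,2/5]$, equation \eqref{e:tau} and $\rho\le h$ give
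\[
1-\cos\Theta\le\tau^2/h\le3\tau .
\]
Consequently $\Theta(\tau)\le5\sqrt\tau$ for all $\tau>0$. Since $h-\rho$ is nonincreasing and equals $\tau_0^2$ at $\tau_0$, we also have $\rho(1-\cos\Theta)\ge\tau^2-\tau_0^2$. Thus
\begin{equation}\label{e:sin}
\sin^2\Theta\ge1-\cos\Theta\ge\frac{\tau^2-\tau_0^2}{h(\tau)},\qquad\tau_0\le\tau\le2/5 .
\end{equation}

\emph{Step 2: the equation for $h$.} We have $\cosh\eta-\tilde\delta\sinh\eta\ge1-\beta$ and $\mathcal G(0)\le1/\tau_0\le\sqrt2/\beta$. By \eqref{e:hd}, for $s\ge0$,
\begin{equation}\label{e:hG}
h(s)\mathcal G(s)\le\frac1\pi\int_0^\infty\frac{\Theta-\sin\Theta}{\tau^2}\,\dd\tau+\beta\mathcal G(0)\le C_1 .
\end{equation}
The integral is bounded because $\Theta-\sin\Theta\le\min\{\Theta^3/6,\pi\}$ and $\Theta\le5\sqrt\tau$.

\emph{Step 3: the equation for $d$.} Take $s=4\tau_0$. By \eqref{e:map}, $N(s)\le d(s)+\beta\le2d(s)$. For $\tau\le s$ we have $\sinh\eta(\tau)=d(\tau)/\rho(\tau)\ge d(s)/h(s)$. Therefore
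\[
2d(s)\mathcal G(s)\ge N(s)\mathcal G(s)\ge\frac{d(s)}{4\pi s^2h(s)}\int_{2\tau_0}^{4\tau_0}\sin\Theta\,\dd\tau .
\]
The factor $d(s)>0$ cancels, whatever its size. By \eqref{e:sin}, the integral is at least $2\sqrt3\,\tau_0^2/\sqrt{h(s)}$. Together with \eqref{e:hG}, this gives
\[
\frac{2\sqrt3}{\sqrt{h(s)}}\le128\pi C_1 ,
\]
that is, $h(4\tau_0)\ge c_2>0$.

\emph{Step 4.} By \eqref{e:sin}, $\Theta\ge\tau/2$ on $[4\tau_0,2/5]$. Hence
\[
\frac1{8\pi}\log\frac1{10\tau_0}\le\mathcal G(4\tau_0)\le\frac{C_1}{c_2},
\]
which bounds $\tau_0$ from below.
\end{proof}

Set
\[
\mu=\Big(\frac{c_*}{2+c_*}\Big)^2,\qquad \delta_0=\frac{\mu c_*^2}3 .
\]

\begin{prop}\label{p:sol}
Let $\delta\in[-\delta_0,1)$ and $\beta=\max\{\delta,\delta_0\}$. At every fixed point, $\tilde\delta=\delta$ and $c_*^2\le d(0)\le1$. Moreover,
\begin{equation}\label{e:ab}
a=w\big(1-A[e^{-\eta}]\big),\qquad b=v\big(1-A[e^{\eta}]\big).
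\end{equation}
\end{prop}
\begin{proof}
At $\tau_0$ we have $d^2=(h-\rho)(h+\rho)\ge(h-\rho)^2=\tau_0^4$. So $d(0)\ge d(\tau_0)\ge c_*^2$.

If $\beta=\delta$, then $\tilde\delta=\delta$ because $\delta\le\tilde\delta\le\beta$. Suppose that $\beta=\delta_0$. By \eqref{e:hd} and the lower bound in Lemma \ref{l:A},
\[
d(2)\ge\tilde\delta+\mu\big(d(0)-\tilde\delta\big)\ge\mu c_*^2-\delta_0=2\delta_0>\beta .
\]
But $\tilde\delta>\delta$ would force $d(2)=\beta$ in \eqref{e:map}. So $\tilde\delta=\delta$, and \eqref{e:ab} follows from \eqref{e:map}.
\end{proof}

\section{Catalan Tails and Asymptotic Variance}\label{s:catalan}

Fix a pair $(h,d)$ as in Proposition \ref{p:sol}. Both functions are holomorphic for $\re s>-\tau_0$ and bounded for $\re s\ge0$. Since $|1-h(s)|\le1-h(0)$, Lemma \ref{l:A} gives
\begin{equation}\label{e:signs}
\re h>0,\qquad \im h<0,\qquad \im d\ge0\qquad\text{for }\re s\ge0,\ \im s<0 .
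\end{equation}
Also $h'>0$ on $(0,\infty)$, because $1-h$ is completely monotone and not constant. Hence $\eta'<0$ on $(0,2]$.

\subsection{From the Spine to the Unit Circle}

Write $z=e^{-\nu}$ with $\nu=y-\mathrm i\theta$, and put
\[
\Phi(s,z)=a(s)(1-z)+b(s)(1-1/z)-s^2=(1-\cosh\nu)\,h(s)+\sinh\nu\;d(s)-s^2 .
\]
The region between the spine and the upper unit half-circle is
\[
\mathcal R=\big\{e^{-y+\mathrm i\theta}:\ 0<\theta<\pi,\ 0\le y<\eta(\tau(\theta))\big\}.
\]

\begin{lemma}\label{l:root}
For $z\in\mathcal R$, the function $\Phi(\cdot,z)$ has exactly one zero $k(z)$ in $\overline{\mathcal Q}$. This zero is simple and lies in $\mathcal Q$. The function $k$ is bounded and holomorphic on $\mathcal R$. It extends holomorphically across the interior of the spine, with $k(\zeta(\tau))=\tau$. For fixed $y>0$, $\im k\to0$ as $\theta\to0$ or $\theta\to\pi$ within $\mathcal R$.
\end{lemma}
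\begin{proof}
\emph{The real axis.} For $s\ge0$ we have $\im\Phi=\sin\theta\,(be^y-ae^{-y})$. This is negative for $s\le\tau(\theta)$, since $\eta$ is nonincreasing. If it vanishes at some $s>\tau(\theta)$, then $\Phi=h-2\sqrt{ab}\cos\theta-s^2$ at that point. This value is negative, by the monotonicity leading to \eqref{e:tau} if $s\le2$, and by $h\le1$ if $s>2$.

\emph{The imaginary axis.} For $s=-\mathrm i\omega$ with $\omega>0$,
\[
\frac{\Phi}{\sinh\nu}=d-h\tanh\frac\nu2+\frac{\omega^2}{\sinh\nu}.
\]
Here $\im\sinh\nu<0$, and $\tanh(\nu/2)$ has nonnegative real part and negative imaginary part. By \eqref{e:signs}, the right side has positive imaginary part.

\emph{Counting.} There are thus no zeros on $\partial\mathcal Q$. There are none for large $|s|$ either, uniformly in $z\in\mathcal R$. So the number of zeros in $\mathcal Q$ does not depend on $z$. At $z=\mathrm i$, compare $\Phi=h-\mathrm id-s^2$ with $1-\mathrm i-s^2$. Both have positive real part on the negative imaginary axis, negative imaginary part on $[0,2]$, and negative real part on $[2,\infty)$. Both equal $-s^2+O(1)$. By the argument principle they have the same number of zeros in $\mathcal Q$, namely one. The implicit function theorem shows that $k$ is holomorphic.

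\emph{The spine.} For $\tau_0<\tau<\tau_1$, we have $\Phi(\tau,\zeta(\tau))=0$ by \eqref{e:spine}, and
\[
\im\partial_s\Phi(\tau,\zeta(\tau))=-\rho\,\eta'\sin\Theta>0 .
\]
So there is a holomorphic local root that maps $\zeta(\tau)$ to $\tau$, and it is conformal. The region $\mathcal R$ lies to the right of the spine, oriented by increasing $\tau$. The local root therefore maps the nearby points of $\mathcal R$ into $\mathcal Q$, and it agrees with $k$ there.

\emph{The two ends.} Any limit point of $k$ is a zero of $\Phi$ in $\overline{\mathcal Q}$. For $\theta=0$ and $y>0$, \eqref{e:signs} gives $\im\Phi>0$ whenever $\im s<0$. So the limit points are real. For $\theta=\pi$ and $y\ge0$, the equation reads
\[
s^2=(1+e^{-y})\,h(s)+2\sinh y\;b(s).
\]
The right side is a Bernstein function that is positive at $0$, so its argument is at most $|\arg s|$ in absolute value. Hence the only zero in $\overline{\mathcal Q}$ is the positive real one, and this zero is simple.
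\end{proof}

Extend $k$ to the lower half-circle by $k(\bar z)=\overline{k(z)}$. By the last step of the proof, $k$ is real-analytic near $z=-1$, and hence on the whole unit circle except $z=1$. It has positive real part there. We use the notation $\av{\cdot}$, $G$ and $G_\pm$ for this function.

\begin{lemma}\label{l:cauchy}
Let $\varphi$ be holomorphic near $\overline{\mathcal Q}$ and real on $[0,\infty)$. Then
\[
\av{\varphi(k)}=\frac1\pi\int\varphi\,\dd\Theta,\qquad
\av{z^n\varphi(k)}=-\frac1{\pi n}\int_{\tau_0}^{\tau_1}\varphi'(\tau)\,e^{-n\eta}\sin(n\Theta)\,\dd\tau\quad(n\in\mathbb Z\setminus\{0\}).
\]
\end{lemma}
\begin{proof}
For every integer $n$, we have $\pi\av{z^n\varphi(k)}=\im\int z^{n-1}\varphi(k(z))\,\dd z$, the integral being taken along the upper half-circle. Apply Cauchy's theorem to the part of $\overline{\mathcal R}$ where $\iota\le\theta\le\pi-\iota$, and let $\iota\downarrow0$. By Lemma \ref{l:root} and bounded convergence, the imaginary parts of the integrals over the two radial sides tend to $0$. Thus
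\[
\pi\av{z^n\varphi(k)}=\im\int_{\tau_0}^{\tau_1}\varphi(\tau)\,\zeta^{n-1}\,\dd\zeta .
\]
For $n=0$ this is the first formula. For $n\neq0$, integrate by parts and note that $\zeta$ is real at both ends.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\emph{The equilibrium equation.} Apply Lemma \ref{l:cauchy} with $\varphi(\tau)=1/(s+\tau)$, $s>0$. This gives
\[
G=\mathcal G,\qquad G_\pm=\mathcal G\,\big(1-A[e^{\mp\eta}]\big).
\]
By \eqref{e:ab} and analytic continuation, $a=wG_+/G$ and $b=vG_-/G$ for $\re s>0$. So the identity $\Phi(k(z),z)=0$ is exactly \eqref{e:E}.

\emph{The gains.} Let $K_j=\av{z^{-j}k}$, which is real. We have $\eta\ge\beta\ge\delta_0$ and $\tau_1-\tau_0\le2$. Lemma \ref{l:cauchy} with $\varphi(\tau)=\tau$ then gives $|K_{-j}|\le e^{-\delta_0j}$ for $j\ge1$.

On the unit circle,
\[
k^2=(1-z)\big(a(k)-b(k)/z\big),
\]
so $k\to0$ as $z\to1$. Put $\gamma=d(0)=a(0)-b(0)$, which lies in $[c_*^2,1]$. Since $\re k>0$, near $z=1$ we have
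\[
k=\sqrt{1-z}\,\sqrt{a(k)-b(k)/z}
\]
with principal branches. The functions $a$ and $b$ are holomorphic at $0$. By the implicit function theorem, $k$ is a convergent power series in $\sqrt{1-z}$, with leading term $\sqrt\gamma\sqrt{1-z}$.

It follows that $k-\sqrt\gamma\sqrt{1-z}$ has an absolutely continuous derivative on the circle. Its Fourier coefficients are therefore $O(j^{-2})$. This proves (ii). It also shows that $K\in\ell^1$ and $\sum_jK_j=k(1)=0$.

\emph{The Nash property.} The expansion at $z=1$, together with $\re k>0$ elsewhere, gives the bounds required in Proposition \ref{p:ver}(b). So $K$ is an equilibrium, and (iii) holds.

\emph{The variance.} For $0<\theta<\pi$, \eqref{e:signs} gives
\[
\re k^2=\lambda\re h(k)+\sin\theta\,\im d(k)\ge0 .
\]
Hence $|k|^2\le2x^2$. By \eqref{e:var} and Lemma \ref{l:gap},
\[
\Var(X^i_t)\le\av{\frac1{2x}}\le\av{\re\frac1k}=\mathcal G(0)\le\frac1{\tau_0}\le\frac1{c_*}.
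\]
This proves (i). \qed

\section{Conclusion}\label{s:concl}

The bounded variance and the Catalan tail of the one-sided chain extend to every two-sided chain in the model of \cite{FFI2}, provided that the players use feedback strategies. The variance bound is uniform in the weights. The stationary open-loop solution has no such bound, and reflection-symmetric stationary equilibria of the balanced chain have unbounded variance. Near balance, the direction of the long-range influence is not determined by the costs, since both directions occur in equilibrium.

The constants given by our proof are crude, and $\delta_0$ is very small. We have not found the largest range of $\delta$ on which both directions occur, and we have not classified all equilibria. On a finite horizon our strategies are equilibria only up to the bounded error in Theorem \ref{t:main}(iii). Whether they are limits of exact finite-horizon equilibria is left open.

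\appendix
\section{Appendix}\label{s:app}

\subsection{Proof of Proposition \ref{p:open}}\label{a:open}

Here $k^2=\lambda-\mathrm i\delta\sin\theta$, so
\[
2x^2=\lambda+\sqrt{\lambda^2+\delta^2\sin^2\theta},\qquad \lim_{t\to\infty}\Var(X_t^i)=\frac1{2\pi}\int_0^\pi\frac{\dd\theta}x .
\]
On $[0,|\delta|]$ we have $2x^2\ge|\delta|\sin\theta$, and this interval contributes $O(1)$. On $[|\delta|,\pi]$,
\[
\frac1x=\frac{1+O(\delta^2/\theta^2)}{\sqrt\lambda}=\frac{\sqrt2}\theta+O\Big(1+\frac{\delta^2}{\theta^3}\Big).
\]
Integration gives the first claim. For $\delta=0$ we have $x=\sqrt2\,|\sin(\theta/2)|$, and the second claim follows by splitting \eqref{e:var} at $|\theta|=1/t$. \qed

\subsection{Proof of Proposition \ref{p:ver}}\label{a:ver}

Let $X$ be the state process when everybody follows \eqref{e:fb}. For a square-integrable function $F=\sum_jF_jz^j$ with real coefficients, put $X_t[F]=\sum_jF_jX^j_t$. This series converges in $L^2$. Solving the linear state equation gives
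\begin{equation}\label{e:cov}
\E\big[X_{t+r}[F]\,\big|\,\mathcal F_t\big]=X_t[Fe^{-kr}],\qquad
\E\big[X_t[F]X_t[F']\big]=\av{F\overline{F'}\int_0^te^{-2xr}\dd r}.
\end{equation}
Define
\[
\chi=\big(\sqrt w\,(1-z),\ \sqrt v\,(1-1/z),\ -k\big),\qquad Z_t=X_t[\chi],\qquad g(t)=\av{\chi e^{-kt}}\in\mathbb R^3 .
\]
Note that $|\chi|^2=2\lambda+|k|^2$.

Every deviation of player $0$ can be written as the rule \eqref{e:fb}, applied to the actual states, plus a progressively measurable, square-integrable process $u$. By linearity her running cost is then $\frac12|Z_t+(\mathcal Vu)_t|^2$, where
\[
(\mathcal Vu)_t=e_3u_t+\int_0^tg(t-r)u_r\,\dd r,\qquad e_3=(0,0,1).
\]
When $x\ge0$, the transfer function of $\mathcal V$ is
\[
V(s)=e_3+\int_0^\infty e^{-st}g(t)\,\dd t=\big(\sqrt w\,G_+(s),\ \sqrt v\,G_-(s),\ sG(s)\big).
\]
With the bilinear dot product, equation \eqref{e:E} says that $D:=\chi\cdot V(k)$ vanishes.

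\emph{Proof of (a).} By \eqref{e:cov}, finiteness of $J^0$ forces $x>0$ a.e.\ and $\av{|\chi|^2/x}<\infty$. So $g$ is bounded, and Minkowski's inequality gives $g\in L^2(0,\infty)$.

Fix $n\ge1$ and let $m=D\,\mathbf 1_{\{x\ge1/n\}}$, which is bounded and has real Fourier coefficients. Take $u_t=\kappa X_t[m]$ with $\kappa\in\mathbb R$. By \eqref{e:cov} and dominated convergence,
\[
\lim_{t\to\infty}\E\big[Z_t\cdot(\mathcal Vu)_t\big]=\kappa\av{\frac{D\overline m}{2x}}=\kappa\av{\frac{|m|^2}{2x}} .
\]
Also $|\E u_tu_{t'}|\le C\kappa^2e^{-|t-t'|/n}$. Since $g\in L^2$, this gives $\sup_t\E|(\mathcal Vu)_t|^2\le C'\kappa^2$. A small negative $\kappa$ therefore lowers $J^0$, unless $m=0$ a.e. As $n$ is arbitrary, $D=0$ a.e.

\emph{Proof of (b).} Now $1/x$ is integrable and $|\chi|/x$ is bounded. So $g\in L^1(0,\infty)$ and $\sup_t\E|Z_t|^2<\infty$. Fix $T$, set $u=0$ after time $T$, and write $\|u\|^2=\E\int_0^T|u_t|^2\dd t$. By \eqref{e:cov},
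\[
e_3\cdot Z_t+\int_0^\infty g(r)\cdot\E[Z_{t+r}\,|\,\mathcal F_t]\,\dd r=X_t[D]=0 .
\]
Multiplying by $u_t$ and using Fubini's theorem, we get $\E\int_0^\infty Z_t\cdot(\mathcal Vu)_t\,\dd t=0$. For $t>T$ the variable $(\mathcal Vu)_t$ is $\mathcal F_T$-measurable, and
\[
\int_T^\infty\E\big|\E[Z_t\,|\,\mathcal F_T]\big|^2\dd t\le\av{\frac{|\chi|^2}{4x^2}}<\infty .
\]
By the Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{e:cross}
\Big|\E\int_0^TZ_t\cdot(\mathcal Vu)_t\,\dd t\Big|=\Big|\E\int_T^\infty Z_t\cdot(\mathcal Vu)_t\,\dd t\Big|\le C_3\|u\|,
\end{equation}
where $C_3$ does not depend on $T$ or $u$.

Consider next the convolution algebra $L^1(0,\infty)$ with a unit adjoined. Its characters are the evaluations of the Laplace transform at the points of $\{\re s\ge0\}\cup\{\infty\}$; see \cite{GRS}. The three components of $V$ have no common zero on this set. Indeed, $\re G>0$ for $\re s\ge0$, so $sG(s)\neq0$ for $s\ne0$, and $sG(s)=1$ at infinity. At $s=0$ we have $G_+(0)+G_-(0)=2\av{\lambda\re(1/k)}>0$.

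The components therefore generate the unit ideal. So $\mathcal V$ has a left inverse given by convolution with finite measures on $[0,\infty)$. This inverse is causal, and hence $\|u\|\le C_4\|\mathcal Vu\|$ with $C_4$ independent of $T$. Together with \eqref{e:cross}, this shows that the deviation changes the expected cost on $[0,T]$ by at least
\[
\frac{\|u\|^2}{2C_4^2}-C_3\|u\|\ \ge\ -\frac{C_3^2C_4^2}2 .
\]
Dividing by $T$ and letting $T\to\infty$ gives the Nash property. \qed

\subsection{Proof of Lemma \ref{l:A}}\label{a:A}

The function $\psi\sin\Theta/\Theta$ is continuous, nonnegative and nonincreasing on $[\tau_0,\tau_1]$, and it vanishes at $\tau_1$. So it is a mixture of indicators of intervals $[\tau_0,\kappa]$, with $\tau_0<\kappa\le\tau_1\le2$. The mixing measure is finite, and it is nonzero if $\psi>0$. By Fubini's theorem, $A[\psi]$ is the same mixture of the functions
\[
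\frac1{\pi\mathcal G(s)}\int_{\tau_0}^\kappa\frac{\Theta(\tau)\,\dd\tau}{(s+\tau)^2}=\frac{S_\kappa(s)}{s+\kappa},
\qquad
S_\kappa(s)=\frac{\int\ell(\tau)(s+\tau)^{-1}\dd\Theta(\tau)}{\int(s+\tau)^{-1}\dd\Theta(\tau)},
\]
where $\ell(\tau)=(\kappa-\tau)_+$.

The function $S_\kappa$ is holomorphic off $(-\infty,-\tau_0]$, has no zero with $\re s\ge0$, and takes values in $(0,\kappa]$ for $s\ge0$. Symmetrizing a double integral gives
\[
|\pi\mathcal G(s)|^2\,\im S_\kappa(s)=\frac{\im s}2\iint\frac{(\ell(\tau)-\ell(\tau'))(\tau-\tau')}{|s+\tau|^2\,|s+\tau'|^2}\,\dd\Theta(\tau)\,\dd\Theta(\tau').
\]
Since $\ell$ is nonincreasing, $\im s\cdot\im S_\kappa(s)\le0$. So $S_\kappa$ is a Stieltjes function.

It follows that $S_\kappa(s)/(s+\kappa)$ is completely monotone, being a product of two such functions. For $\re s\ge0$ and $\im s<0$, the argument of $S_\kappa(s)$ lies in $[0,\pi/2]$ and that of $1/(s+\kappa)$ lies in $(0,\pi/2)$. Their product thus has positive imaginary part. This proves that $A[\psi]\in\mathcal M$, and also the last assertion of the lemma.

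For $s\ge0$, the upper bound follows from $S_\kappa(s)\le S_\kappa(0)$ and $\kappa\le2$. The lower bound follows from the definition of $A[\psi]$, because $\mathcal G(s)\le\mathcal G(0)$ and $\tau/(s+\tau)\ge\tau_0/(s+\tau_0)$ for $\tau\ge\tau_0$. \qed

\end{document}
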